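# Approximating combinatorial contracts with an arbitrary downward-closed constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal uses a linear contract to motivate a team of agents with hidden binary actions, and the team must belong to a known downward-closed family. Gong et al. (2025) obtained a constant approximation for XOS rewards when this family is a cardinality constraint. We treat every family. For XOS rewards, we determine the best ratio attainable with value and demand queries under each family, up to an additive 6 and a polynomial change in the number of queries. In particular, polynomially many queries give a constant ratio if and only if the family and some union of polynomially many knapsack constraints fractionally cover each other with constant weight. For subadditive rewards, we determine the best deterministic ratio up to a constant factor and a polynomial change in the number of queries. This holds for query budgets up to $2^{r/2}$, where $r$ is the largest team size. These characterizations count queries and leave computation unrestricted. For XOS rewards on $n$ agents under a matroid or matching constraint, a polynomial-time algorithm comes within a factor $O(\log n)$ of the best ratio for that particular constraint. This best ratio can be $\Omega(\sqrt{n/\log n})$, even for partition matroids.

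**Keywords** Contract design · Principal-agent model · Demand queries · Approximation algorithms

## 1 Introduction

Contract theory asks how to pay for work that cannot be observed. The question is especially delicate for teams, because one outcome reflects the effort of many people and each of them can free-ride on the others (Holmström 1982).

In the multi-agent model of Dütting et al. (2023), each of $n$ agents either works or shirks, and a set function $f$ gives the expected reward of the working team. The principal offers each agent a share of the reward and keeps the rest. If she may choose any team and $f$ is XOS, polynomially many value and demand queries suffice for a constant approximation of her optimal utility.

In practice, not every team is allowed. Gong et al. (2025) limited the team to $k$ agents and obtained a $0.0197$ fraction of the optimum, using a demand oracle that itself respects the limit. Other restrictions are just as natural. Each department may be able to spare only a few people, or two contractors may have a conflict of interest. This raises two questions. Under which constraints can a good contract still be found? When it cannot, how much of the difficulty is due to incentives?

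This paper answers both questions for XOS rewards and every downward-closed constraint $\mathcal I$. Throughout, the constraint is known and ratios are at least 1. Computation is unrestricted unless we say otherwise.

1. **Incentives cost an additive constant.** Any $\rho$-approximation for maximizing monotone XOS functions over $\mathcal I$ with value and demand queries gives a $(\rho+5)$-approximate contract, with polynomial overhead (Theorem 1).

2. **One covering parameter determines the ratio.** We define a number $D_m(\mathcal I)$ that depends only on the constraint and an integer $m$. A deterministic algorithm attains ratio $D_m+5$ with $\mathrm{poly}(m,n)$ queries (Theorem 2). No randomized algorithm with $q$ queries beats $D_m-1/n$, where $m=O(qn\log n)$ (Theorem 3).

3. **Unions of knapsacks are the only easy constraints.** Polynomially many queries give a constant ratio exactly when $\mathcal I$ and a union of polynomially many knapsack constraints fractionally cover each other with constant weight (Corollary 1). Adding the cardinality-restricted oracle of Gong et al. does not enlarge this class.

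Thus the positive result for one cardinality constraint does not extend far. With quotas on $d$ disjoint departments, the best worst-case ratio lies between $d+1$ and $d+6$. For partition matroids it can be $\Omega(\sqrt{n/\log n})$. For every matroid or matching constraint, we give a polynomial-time algorithm whose ratio is within a factor $O(\log n)$ of the best possible for that constraint (Theorem 4).

The method also covers subadditive rewards. There the cost of incentives is an additive $O(\sqrt r)$, where $r$ is the largest team size. For budgets of at most $2^{r/2}$ queries, the best deterministic ratio is $\Theta(\bar D_m+\sqrt r)$. Here $\bar D_m$ is the integral version of $D_m$, and $m$ is again polynomially related to the budget. None of our algorithms needs the reward to be monotone, which addresses a question left open by Gong et al.

The main idea is to run an arbitrary algorithm on one special reward function, the number of feasible teams needed to cover a set. Each answer bounds this function by a two-part tariff, that is, a fixed fee plus a price per agent. If these tariffs cover every feasible team cheaply, they tell us which demand queries to ask on every other instance. If they do not, a valuable team can be hidden from the algorithm.

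### 1.1 Related work

**Multi-Agent Contracts.** Combinatorial team contracts go back to Babaioff et al. (2012). Dütting et al. (2023) introduced prices proportional to the square roots of the costs, which we also use. They proved an $\Omega(\sqrt n)$ lower bound for subadditive rewards. Ezra et al. (2026) matched it without constraints, using blocks of agents and the potential function of the effort game (Deo-Campo Vuong et al. 2024; Dütting et al. 2025). Our rounding step builds on these ideas. Ezra et al. (2024) showed that value queries alone give no constant ratio for XOS rewards. For unconstrained submodular rewards, Feldman et al. (2026) obtained ratio $3.287$ with demand queries.

**Constrained Contracts.** The closest work is Gong et al. (2025). Doron-Arad et al. (2025) asked at what loss an algorithm for a constrained optimization problem can be turned into one for the corresponding contract problem. They gave approximation schemes for modular rewards under several budget-type constraints, without demand queries. Theorem 1 answers the multi-agent, demand-oracle version of their question for XOS and subadditive rewards. Feldman et al. (2025) and Aharoni et al. (2025) constrain the payments rather than the team.

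**Optimization with Demand Queries.** Badanidiyuru et al. (2012) used a configuration LP to maximize subadditive functions under $d$ knapsack constraints within $d+1+\varepsilon$, for constant $d$. By planting a clause in an XOS function, they showed that 2 is optimal for a cardinality constraint. They asked whether their dependence on $d$ is optimal and what is possible under other constraints. Our lower bound extends the planting idea to every constraint, and Corollary 2 shows that $d+1$ is optimal. The view that a successful protocol must produce prices appears, for allocation problems, in Nisan and Segal (2006).

### 1.2 Organization

Section 2 describes the model. Section 3 reduces contract design to reward maximization. Section 4 defines $D_m$ and gives the algorithm, and Section 5 proves the matching lower bounds and the classification. Section 6 estimates $D_m$ for concrete constraints, and Section 7 concludes.

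## 2 Preliminaries

**The constrained principal-agent setting.** Let $A=\{1,\dots,n\}$, with $n\ge2$, be the set of agents. Agent $i$ incurs cost $c_i\ge0$ if he works. The expected reward is $f:2^A\to\mathbb R_{\ge0}$, with $f(\emptyset)=0$. We write $\Delta_f(i|S)=f(S\cup\{i\})-f(S)$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$.

A *constraint* is a family $\mathcal I\subseteq2^A$ of *feasible* teams that is closed under taking subsets. We discard agents who belong to no feasible team, so all singletons are feasible. Let $r=\max_{S\in\mathcal I}|S|$.

**Utilities and equilibrium.** A linear contract pays agent $i$ a share $\alpha_i\ge0$ of the reward. A member $i$ of the working team $S$ is willing to work if $\alpha_i\Delta_f(i|S\setminus\{i\})\ge c_i$. Outsiders receive no share, so they gain nothing by joining the team or by replacing a member. As in Gong et al. (2025), the principal's problem is therefore

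$$\mathrm{OPT}=\max_{S\in\mathcal I}g(S),\qquad g(S)=\Big(1-\sum_{i\in S}\frac{c_i}{\Delta_f(i|S\setminus\{i\})}\Big)f(S).\tag{1}$$

A term with $c_i=0$ is read as zero. We set $g(S)=-\infty$ if some member has a positive cost and a nonpositive marginal. When all costs are zero, Problem (1) is the problem of maximizing $f$ over $\mathcal I$.

**Reward Function Classes.** We consider two classes and assume monotonicity in neither.

- *XOS*: $f(S)=\max_{v\in\mathcal V}v(S)$ for a finite set $\mathcal V\subset\mathbb R^n$ of *clauses*. Nonnegative clauses give the usual monotone class. The class includes all nonnegative submodular functions with $f(\emptyset)=0$.
- *Subadditive*: $f(S\cup T)\le f(S)+f(T)$ for disjoint $S$ and $T$. Every XOS function is subadditive.

All our lower bounds use monotone functions.

A *decomposition* of $S$ assigns weights $\mu_T\ge0$ to nonempty sets so that $\sum_T\mu_T\mathbf 1_T=\mathbf 1_S$. Its *weight* is $\sum_T\mu_T$. It is *integral* if it is a partition of $S$. We will use the inequality

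$$f(S)\le\sum_T\mu_Tf(T).\tag{2}$$

For XOS functions it holds for all decompositions, as one sees by evaluating the clause that attains $f(S)$ (cf. Feige 2009). For subadditive functions it holds for integral decompositions. In both cases it remains true after a modular function is subtracted from $f$.

**Value and Demand Queries.** A value query returns $f(S)$. A demand query at prices $p\in\mathbb R^n_{\ge0}$ returns a maximizer of $f(S)-p(S)$ over all $S\subseteq A$. By subadditivity, a price above $f(\{i\})$ *excludes* agent $i$ from the answer. Our algorithms allow arbitrary tie-breaking. Our lower bounds hold for any fixed rule that chooses among the maximizers, such as the lexicographic one.

An algorithm knows $\mathcal I$ and the costs, and returns a feasible team $S$. It has *ratio* $\rho$ if, on every instance, $g(S)\ge\mathrm{OPT}/\rho$ with probability at least $1/2$. Statements about running time assume rational data of polynomial length.

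## 3 Bounding the principal's utility

Let $g_1=\max\{0,\max_i(f(\{i\})-c_i)\}$ be the best utility of a team with at most one member, and let $A_0=\{i:c_i\le g_1\}$. Fix rational numbers $w_i\ge0$ with $c_i\le w_i^2\le1.01c_i$. For a target utility $s^2$, where $s>0$, define

$$\lambda=\frac{25}{6}s,\qquad\varphi_s(S)=f(S)-\lambda w(S),\qquad\Phi_s=\max_{S\in\mathcal I,\ S\subseteq A_0}\varphi_s(S)\ge0.$$

We first show that a set with $\varphi_s\ge s^2$ contains a team that meets the target. We then show that $\Phi_s$ is not much smaller than $\mathrm{OPT}$.

**Algorithm 1** Round$(T,s)$

```
Input: s > 0 with s² ≥ g₁, and T ⊆ A₀ with φ_s(T) ≥ s²
Make each i ∈ T with w_i ≥ 2s/3 a block of its own
Scan the other agents of T, closing a block Q once w(Q) ≥ 2s/3
Let the remaining agents form a last, possibly empty, block
Choose a block Q with f(Q) ≥ (s + w(Q))²
Set σ ← s + w(Q) and U ← Q
while some i ∈ U has Δ_f(i | U∖{i}) < σ·w_i do
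    U ← U∖{i}
end while
return U
```

**Lemma 1** *Let $f$ be subadditive, $s^2\ge g_1$, $T\subseteq A_0$ and $\varphi_s(T)\ge s^2$. Then Algorithm 1 returns a set $U\subseteq T$ with $g(U)\ge s^2$, in polynomial time and using only value queries.*

*Proof* Each $i\in A_0$ has $w_i\le3s/2$. Hence every block $Q$ other than the last has $x=w(Q)\in[2s/3,3s/2]$, and so

$$(s+x)^2-\lambda x=(x-2s/3)(x-3s/2)\le0.$$

The last block has $x<2s/3$, so $(s+x)^2\le s^2+\lambda x$. Summing over the blocks gives

$$\sum_Q(s+w(Q))^2\le s^2+\lambda w(T)\le f(T)\le\sum_Qf(Q),$$

where the last inequality is subadditivity. The required block $Q$ therefore exists.

Deleting agent $i$ lowers the reward by less than $\sigma w_i$, so $f(U)\ge\sigma^2-\sigma w(Q)=\sigma s$. A remaining agent with positive cost has marginal at least $\sigma w_i$, and thus needs a share of at most $w_i/\sigma$. These shares sum to at most $w(Q)/\sigma=1-s/\sigma$. Hence $g(U)\ge(s/\sigma)\cdot\sigma s=s^2$. □

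From now on, let $\eta=5$ for XOS rewards and $\eta=8\sqrt r$ for subadditive rewards.

**Lemma 2** *We have $\mathrm{OPT}\le ng_1$. Moreover, if $s^2\ge g_1$, then*

$$\mathrm{OPT}\le\Phi_s+(\eta-\tfrac12)s^2.$$

*Proof* Assume $\mathrm{OPT}>0$. Let $S^*$ be optimal, and let $\alpha_i$ be its shares in (1), so that $\alpha(S^*)<1$. Subadditivity gives $c_i\le\alpha_if(\{i\})$ for $i\in S^*$. Therefore

$$(1-\alpha_i)f(\{i\})\le f(\{i\})-c_i\le g_1.\tag{3}$$

It follows that $\mathrm{OPT}\le(1-\alpha(S^*))\sum_{i\in S^*}f(\{i\})\le ng_1$.

The set $B=\{i\in S^*:\alpha_i>1/2\}$ has at most one element. For $i\in S^*\setminus B$, Inequality (3) gives $f(\{i\})\le2g_1$, and so $c_i\le2\alpha_ig_1\le g_1$. In particular, $S^*\setminus B\subseteq A_0$.

**Subadditive rewards.** Let $H=S^*\setminus B$. Then $c(H)\le2s^2$, so $w(H)\le\sqrt{2.02r}\,s$ by the Cauchy–Schwarz inequality. By subadditivity and (3),

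$$\mathrm{OPT}\le f(H)+g_1\le\Phi_s+\lambda w(H)+s^2\le\Phi_s+7\sqrt r\,s^2.$$

**XOS rewards.** Let $v$ be a clause attaining $f(S^*)$. Put $H=\{i\in S^*\setminus B:v_i>0\}$, $V=v(H)$ and $W=w(H)$. Since $\Delta_f(i|S^*\setminus\{i\})\le v_i$, we have $c_i\le\alpha_iv_i$ on $H$. The Cauchy–Schwarz inequality and the bound $f(H)\ge V$ give, respectively,

$$W^2\le1.01\,\alpha(H)V,\qquad V\le\Phi_s+\lambda W.$$

If $B=\emptyset$, then

$$\mathrm{OPT}\le(1-\alpha(H))V\le\Phi_s+\lambda W-\frac{W^2}{1.01}\le\Phi_s+\frac{1.01\lambda^2}{4}\le\Phi_s+4.4s^2.$$

If $B=\{j\}$, then $1-\alpha(S^*)\le\min\{1-\alpha_j,\frac12-\alpha(H)\}$ and $f(S^*)\le f(\{j\})+V$. Using (3), we obtain

$$\mathrm{OPT}\le g_1+\frac V2-\frac{W^2}{1.01}\le s^2+\frac{\Phi_s}2+\frac{1.01\lambda^2}{16}\le\Phi_s+2.1s^2.\qquad\square$$

If $g_1=0$, the empty team is optimal, so assume $g_1>0$. Let $\mathcal G$ be a geometric grid of $O(n\log n)$ positive rationals, each with $s^2\ge g_1$. Choose it so that every $y\in[g_1,ng_1]$ satisfies $y\le s^2\le(1+\frac1{2n})y$ for some $s\in\mathcal G$.

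**Lemma 3** *For every $\rho\ge1$, either $g_1\ge\mathrm{OPT}/(\rho+\eta)$, or some $s\in\mathcal G$ satisfies $s^2\ge\mathrm{OPT}/(\rho+\eta)$ and $\Phi_s>\rho s^2$.*

*Proof* Let $R=\rho+\eta$ and suppose that $\mathrm{OPT}>Rg_1$. Then $R<n$ by Lemma 2. Take the grid point $s$ for $y=\mathrm{OPT}/R$. We have

$$\mathrm{OPT}\ge\frac{Rs^2}{1+1/(2n)}>(R-\tfrac12)s^2,$$

and Lemma 2 gives $\Phi_s>\rho s^2$. □

**Theorem 1** *Suppose that an algorithm maximizes monotone XOS functions over $\mathcal I$ with ratio $\rho$, using value and demand queries with arbitrary tie-breaking. Then Problem (1) for XOS rewards can be solved with ratio $\rho+5$, with polynomial overhead in time and queries. The same holds for subadditive functions, with ratio $\rho+8\sqrt r$.*

*If a demand oracle that maximizes only over $\mathcal I$ is available, then ratios $6$ and $1+8\sqrt r$, respectively, are attainable in polynomial time.*

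*Proof* For $s\in\mathcal G$, define the monotone function

$$F_s(S)=\max_{T\subseteq S\cap A_0}\varphi_s(T).$$

Its maximum over $\mathcal I$ is $\Phi_s$. If $f$ is XOS, so is $F_s$, with clauses equal to $(v_i-\lambda w_i)^+$ on $A_0$ and zero elsewhere. If $f$ is subadditive, so is $F_s$, as one sees by splitting the maximizing set $T$.

To evaluate $F_s(S)$ and find the maximizing $T$, we query $f$ at prices $\lambda w$, excluding the agents outside $S\cap A_0$. To answer a demand query for $F_s$ at prices $p$, we query $f$ at prices $p+\lambda w$, excluding the agents outside $A_0$.

Run the given algorithm on each $F_s$. If its output $S$ has $F_s(S)\ge s^2$, apply Algorithm 1 to the maximizing $T\subseteq S$. Return the best of these teams and the best singleton. Lemmas 1 and 3 give ratio $\rho+\eta$. An oracle restricted to $\mathcal I$ finds a set attaining $\Phi_s$ directly, so the same argument applies with $\rho=1$. □

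## 4 Knowing a menu of tariffs helps

Let $\gamma(S)$ be the least weight of a decomposition of $S$ into feasible teams. By LP duality,

$$\gamma(S)=\max\{z(S):z\ge0,\ z(T)\le1\text{ for all }T\in\mathcal I\}.\tag{4}$$

We may require $z\ge0$ because $\mathcal I$ is downward-closed. Thus $\gamma$ is a monotone XOS function, and it equals 1 on every nonempty feasible team.

**Definition 1** A *tariff* is a function $\tau(S)=u+p(S)$, with $u\ge0$ and $p\ge0$, such that $\tau(S)\ge\gamma(S)$ for all $S\subseteq A$. A *menu* is a finite nonempty set $M$ of tariffs. Define

$$\mathrm{cost}_M(H)=\min_\mu\sum_S\mu_S\min_{\tau\in M}\tau(S),\qquad D_m(\mathcal I)=\min_{|M|\le m}\ \max_{H\in\mathcal I}\ \mathrm{cost}_M(H),$$

where $\mu$ ranges over all decompositions of $H$. Allowing only integral decompositions throughout defines $\bar\gamma$, *integral tariffs* (those that dominate $\bar\gamma$), $\overline{\mathrm{cost}}_M$ and $\bar D_m(\mathcal I)$.

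The function $\bar\gamma$ is monotone and subadditive. The minimum over menus is attained by compactness, since capping $u$ at $n$ and each $p_i$ at 1 preserves the tariff property. Tariffs are monotone, so LP duality also gives

$$\mathrm{cost}_M(H)=\max\{v(H):v\ge0,\ v(S)\le\tau(S)\text{ for all }S\subseteq A,\ \tau\in M\}.\tag{5}$$

For example, under a $k$-cardinality constraint the single tariff $1+|S|/k$ shows that $D_1\le\bar D_1\le2$.

Algorithm 2 adds the prices of each tariff to the incentive prices $\lambda w$.

**Algorithm 2** Menu-Based Approximation Algorithm

```
Input: a reward function f, costs c, a constraint I and a menu M
Let C consist of the empty team and all singletons
for each s ∈ G and each tariff (u, p) ∈ M do
    Let S be a demand set at prices s²·p + λ·w, excluding A∖A₀
    Find a least-weight decomposition of S into at most n feasible teams
    for each team T in it with φ_s(T) ≥ s² do
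        Add Round(T, s) to C
    end for
end for
return a team in C that maximizes g
```

A basic optimal solution of the decomposition LP uses at most $n$ teams. For subadditive rewards, the algorithm uses integral tariffs and integral decompositions.

**Theorem 2** *For every constraint and every $m$, Algorithm 2 with an optimal menu has ratio $D_m+5$ for XOS rewards and $\bar D_m+8\sqrt r$ for subadditive rewards. It is deterministic and makes $m\cdot\mathrm{poly}(n)$ queries. Once the singleton values are known, all its demand queries can be asked at once.*

*Proof* Consider XOS rewards, and apply Lemma 3 with $\rho=D_m$. Unless a singleton suffices, there are $s\in\mathcal G$ with $s^2\ge\mathrm{OPT}/(D_m+5)$ and a feasible $H\subseteq A_0$ such that

$$\varphi_s(H)>D_ms^2\ge s^2\,\mathrm{cost}_M(H).$$

Apply (2) to $\varphi_s$ and a cheapest decomposition of $H$. This gives a set $S'\subseteq H$ and a tariff $(u,p)\in M$ with $\varphi_s(S')>s^2(u+p(S'))$.

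The demand set $S$ for this tariff maximizes $\varphi_s-s^2p$ over the subsets of $A_0$. Hence

$$\varphi_s(S)>s^2(u+p(S))\ge s^2\gamma(S).$$

In particular, $S$ is nonempty. By (2) again, some feasible team $T$ in the decomposition of $S$ has $\varphi_s(T)>s^2$. Lemma 1 turns it into a feasible team of utility at least $s^2$.

For subadditive rewards, both decompositions are integral, so the same proof applies. □

## 5 Nothing else helps

We now extract a menu from an arbitrary algorithm. Let $h$ be a set function with $h(\emptyset)=0$. We say that a menu $M$ *misses* $h$ if $h(S)<\tau(S)$ for all nonempty $S$ and all $\tau\in M$.

**Lemma 4** *Fix an algorithm that makes at most $q$ queries, fix its random bits, and set all costs to zero. There is a menu $M$ of at most $q+1$ tariffs with the following property. Whenever $M$ misses $h$, the algorithm run on $\max\{\gamma,h\}$ returns a team of reward at most 1. The same holds for $\bar\gamma$ and integral tariffs.*

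*Proof* Run the algorithm on the reward $\gamma$, and treat its output as one more value query. We attach a tariff to each query.

For a value query at $Q$, take $\tau(S)=\gamma(Q)+|S\setminus Q|$. This is a tariff because $\gamma$ is monotone and subadditive. If it misses $h$ and $Q\neq\emptyset$, then $h(Q)<\gamma(Q)$. So $\gamma$ and $\max\{\gamma,h\}$ give the same answer.

For a demand query at $p$, take $\tau(S)=u+p(S)$ with $u=\max_S(\gamma(S)-p(S))$. This is a tariff by the choice of $u$. If it misses $h$, then $h(S)-p(S)<u$ for every nonempty $S$. So $\gamma-p$ and $\max\{\gamma,h\}-p$ have the same maximizers.

By induction on the queries, the two runs coincide. Their common output $Q$ is feasible and has reward $\gamma(Q)\le1$. The proof for $\bar\gamma$ is identical. □

**Theorem 3** *Let $\mathcal I$ be any constraint. Consider an algorithm for Problem (1) that makes at most $q\ge1$ value and demand queries.*

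*(i) If it has ratio $\rho$ for monotone XOS rewards with zero costs, then $\rho\ge D_m-1/n$ for some $m=O(qn\log n)$.*

*(ii) If it is deterministic and has ratio $\rho$ for monotone subadditive rewards with zero costs, then $\rho\ge\bar D_{q+1}$.*

*(iii) If it has ratio $\rho$ for monotone subadditive rewards, $q\le2^{r/2}$, and $r$ exceeds an absolute constant, then $\rho\ge\sqrt r/24$.*

*Proof* **Part (i).** Let $N$ be the set of vectors $v\in\{0,1/n^2,2/n^2,\dots,1\}^n$ that satisfy $v(H)>\rho$ for some feasible $H$. For $v\in N$, the function $\max\{\gamma,v\}$ is monotone XOS and has optimum greater than $\rho$. With probability at least $1/2$, the algorithm must therefore return a team of reward greater than 1. Hence the random menu of Lemma 4 misses $v$ with probability at most $1/2$.

We remove the randomness by sampling, as in Adleman (1978). Take the union of $\ell=\lfloor n\log_2(n^2+1)\rfloor+1$ independent copies of this menu. Since $|N|2^{-\ell}<1$, some outcome misses no vector of $N$. Add the tariff $|S|$ to this outcome and call the result $M$. It has at most $m=(q+1)\ell+1$ tariffs.

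Suppose that $\mathrm{cost}_M(H)>\rho+1/n$ for a feasible $H$, and let $v$ attain (5). The tariff $|S|$ ensures that $v_i\le1$. Round each positive entry of $v$ to the largest multiple of $1/n^2$ strictly below it, obtaining $v'$. Then $v'(H)>\rho$, so $v'\in N$.

For a nonempty $S$ and $\tau\in M$, either $v'(S)<v(S)\le\tau(S)$ or $v'(S)=0<1\le\tau(S)$. Thus $M$ misses $v'$, a contradiction. We conclude that $D_m\le\rho+1/n$.

**Part (ii).** Let $M$ be the integral menu of Lemma 4. For $\theta\in(0,1)$, put $h=\theta\cdot\overline{\mathrm{cost}}_M$. This function is monotone and subadditive, and $M$ misses it. The reward $\max\{\bar\gamma,h\}$ is also monotone and subadditive. Its optimum is at least $\theta\bar D_{q+1}$, while the algorithm obtains at most 1. Let $\theta\to1$.

**Part (iii).** We adapt the construction of Dütting et al. (2023), and include the argument to record the exponential query bound. Fix a feasible team $B$ of size $r$, and let $\ell=\lfloor r/2\rfloor$. Agents outside $B$ contribute nothing. For nonempty $S\subseteq B$, let

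$$f_0(S)=3+\frac{|S|}{\sqrt r}+\min\{3,(|S|-\ell+1)^+\}.$$

Choose $T\subseteq B$ of size $\ell$ uniformly at random, and obtain $f_T$ by raising the value of $T$ by 1. This function is monotone. It is subadditive because $f_T(S)-|S|/\sqrt r\in[3,6]$ for nonempty $S\subseteq B$. Give every agent the cost $(1+1/\sqrt r)/\ell$.

The members of $T$ have marginal $2+1/\sqrt r$. Their shares sum to at most $2/3$, so $g(T)>\sqrt r/6$. Every other team $S$ has utility at most 4:

- A team with a member outside $B$ has utility $-\infty$, and a singleton has reward at most 4.
- If $|S|\in\{\ell,\ell+1,\ell+2\}$, all marginals are at most $1+1/\sqrt r$, so the shares sum to at least 1.
- For the other sizes $|S|\ge2$, all marginals equal $1/\sqrt r$. Positive utility then requires $|S|<\sqrt r/2$, and such a team has reward at most 4.

An algorithm with ratio below $\sqrt r/24$ must therefore output $T$ with probability at least $1/2$.

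A value query distinguishes $f_T$ from $f_0$ for at most one $T$. A demand query at $p$ does so only if $T$ maximizes $f_T-p$. In that case $p(T)\le f_T(T)\le5+\sqrt r/2$, so at most $10+\sqrt r$ members of $T$ have price at least $1/2$. Adding any two agents of $B\setminus T$ to $T$ raises the reward by more than 1, so at most one such agent has price below $1/2$. Thus $T$ differs from $\{i\in B:p_i<1/2\}$ in at most $\sqrt r+11$ agents, which leaves $2^{o(r)}$ possibilities.

Fix the random bits and compare with the run on $f_0$. The algorithm outputs $T$ with probability at most $(q+1)2^{o(r)}/\binom r\ell$, which is below $1/2$ for large $r$. □

Theorems 2 and 3 give the characterizations stated in the introduction. For constant ratios, the answer can be phrased without tariffs.

A *knapsack family* has the form $K=\{S:a(S)\le b\}$, with $a\ge0$ and $b\ge0$. Every such family can be written with $b=1$. In that form, a set $S$ whose members all have $a_i\le1$ can be partitioned into at most $1+2a(S)$ sets of $K$. To see this, start from singletons and keep merging two parts that each have $a$-weight at most $1/2$.

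**Corollary 1** *For a sequence of constraints $\mathcal I_n$ on $n$ agents, the following are equivalent.*

*(a) A randomized algorithm with polynomially many value and demand queries has a constant ratio for Problem (1) with monotone XOS rewards.*

*(b) A deterministic algorithm with polynomially many such queries has a constant ratio for all XOS rewards.*

*(c) There are a constant $C$ and unions $\mathcal J_n$ of polynomially many knapsack families such that every set in either of $\mathcal I_n$ and $\mathcal J_n$ has a decomposition of weight at most $C$ into sets of the other.*

*Proof* Clearly (b) implies (a).

Assume (a). By Theorem 3(i), there is a menu $M$ of polynomial size under which every feasible team costs at most a constant $D$. Let $\mathcal J_n$ be the union of the knapsack families $\{S:p(S)\le2D-u\}$ over all $(u,p)\in M$ with $u\le2D$. Every $S\in\mathcal J_n$ has $\gamma(S)\le2D$.

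Now take a cheapest decomposition of a feasible team $H$. Its weight is at most $D$, because tariffs are at least 1 on nonempty sets. The sets outside $\mathcal J_n$ each cost more than $2D$, so their total weight is at most $1/2$. Discard them and double the other weights. This covers every member of $H$ at least once, with weight at most $2D$. Since $\mathcal J_n$ is downward-closed, the cover can be trimmed to a decomposition. So (c) holds with $C=2D$.

Assume (c). For each knapsack family $\{S:a(S)\le1\}$ in the union, set $u=C$. Set $p_i=2Ca_i$ if $a_i\le1$, and $p_i=1$ otherwise. The partition above shows that this is a tariff, and it is at most $3C$ on the knapsack family. Under the resulting menu, every feasible team costs at most $3C^2$. Theorem 2 gives (b). □

**Remark 1** Suppose the algorithm may also maximize $f-p$ over any knapsack family $K=\{S:a(S)\le1\}$ of its choice. This includes the oracle of Gong et al. (2025). Then Theorem 3(i) still holds in the form $D_m\le3\rho+1/n$, so Corollary 1 is unchanged.

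Indeed, for such a query let $u=\max_{S\in K}(\gamma(S)-p(S))$. Use the fee $u$, with price $p_i+2ua_i$ if $a_i\le1$ and price 1 otherwise. The same partition shows that this is a tariff, and it is at most $3(u+p(S))$ on $K$. If it misses $v$, the query has the same answer for $\gamma$ and $\max\{\gamma,v/3\}$. Now repeat the proof of part (i) with the rewards $\max\{\gamma,v/3\}$, and with $3\rho$ in place of $\rho$ in the definition of $N$.

## 6 Estimating $D_m$ for approximation

This section applies the characterization to concrete constraints. We use the following consequence of $e^x\le1+2x$ on $[0,1]$. If $X$ is a sum of independent random variables with values in $[0,1/b]$, then

$$\mathbb E\,e^{bX}\le e^{2b\,\mathbb EX}.\tag{6}$$

**Corollary 2** *Partition the agents into groups $A_1,\dots,A_d$, and allow at most $b_j$ agents from $A_j$. Then $D_1\le d+1$.*

*Conversely, let $1/\varepsilon\ge3$ and $b\ge2/\varepsilon$ be integers, and let every group have size $db/\varepsilon$ and quota $b$. Then $D_m\ge(d+1)/(1+5\varepsilon)$ for all $m<e^{\varepsilon b}$.*

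*Proof* The tariff $1+\sum_j|S\cap A_j|/b_j$ gives the upper bound.

For the lower bound, fix a menu of at most $m$ tariffs. Split each group into $b$ blocks of size $d/\varepsilon$. Form a feasible team $H$ by choosing one agent from each block, uniformly and independently. For a tariff $\tau=(u,p)$, let

$$X_\tau=\sum_{i\in H}(1/b-p_i)^+.$$

Every $Q\subseteq A_j$ satisfies $|Q|/b\le\gamma(Q)\le u+p(Q)$. Hence $\sum_{i\in A_j}(1/b-p_i)^+\le u$ for each $j$, and $\mathbb EX_\tau\le\varepsilon u$. By (6) and Markov's inequality, $X_\tau>2\varepsilon u+\varepsilon$ has probability at most $e^{-\varepsilon b}$. We can therefore fix an $H$ for which this happens for no tariff in the menu.

Put $v_i=(d+1)/(db)\le2/b$ on $H$, and $v_i=0$ elsewhere. Consider $S\subseteq H$ and a tariff $\tau=(u,p)$ in the menu. If all prices in $S$ are at least $2/b$, then $v(S)\le\tau(S)$. Otherwise, the tariff property for a singleton gives $u\ge1-2/b\ge1-\varepsilon$, and

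$$v(S)\le1+\frac{|S|}b\le1+X_\tau+p(S)\le1+\varepsilon+2\varepsilon u+p(S)\le(1+5\varepsilon)\tau(S).$$

Thus $v/(1+5\varepsilon)$ is feasible in (5). Since $v(H)=d+1$, the claim follows. □

Fix $d$ and $\varepsilon$, and let $b$ grow. By Theorem 3(i), polynomially many queries cannot guarantee any fixed ratio below $d+1$, even with zero costs. This matches the $d$-knapsack algorithm of Badanidiyuru et al. (2012).

Alternatively, fix a polynomial query budget, and take $\varepsilon=1/3$ and $b=\lceil C\ln d\rceil$ for a sufficiently large constant $C$. Then $n=3d^2b$, and letting $d$ grow gives partition matroids with ratio $\Omega(\sqrt{n/\log n})$.

No constraint is much harder than this. Remove disjoint feasible teams of size at least $\sqrt n$ for as long as possible, and let $L$ be the set of remaining agents. Then $\sqrt n+|S\cap L|$ is an integral tariff that is at most $2\sqrt n$ on feasible teams. Hence $D_1\le\bar D_1\le2\sqrt n$ for every constraint.

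We next give a polynomial-time algorithm that needs no menu. Let $P$ be the convex hull of the indicator vectors of feasible teams, and define

$$\kappa(\mathcal I)=\max\{\mathbb E\,\gamma(S):S\text{ is a random subset of }A\text{ with }\mathbb E\,\mathbf 1_S\in P\}.$$

For $x\in P$, let $R(x)$ contain each agent $i$ independently with probability $x_i$. The constraint has *correlation gap* at most $\beta$ if, for all $x\in P$ and $v\ge0$,

$$\mathbb E\max_{H\in\mathcal I,\ H\subseteq R(x)}v(H)\ge\frac{v\cdot x}{\beta}.$$

Matroids have correlation gap at most $e/(e-1)$ (Calinescu et al. 2007). Matchings and intersections of two matroids have constant correlation gap (Chekuri et al. 2014).

**Theorem 4** *If linear functions can be maximized over $\mathcal I$ in polynomial time, then Problem (1) for XOS rewards has a polynomial-time algorithm with ratio $\kappa+5$, using value and demand queries.*

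*If $\mathcal I$ has correlation gap at most $\beta$, and all teams of size at most an integer $b\ge1$ are feasible, then*

$$D_m\ge\frac{\kappa-1}{\beta\,\big(2+\ln(m+1)/b\big)}.$$

*Proof* **The algorithm.** By Theorem 1, it suffices to maximize a monotone XOS function $F$ with ratio $\kappa$. Following Badanidiyuru et al. (2012), we maximize $\mathbb EF(S)$ over distributions with $\mathbb E\mathbf 1_S\in P$. The dual LP minimizes $y+z$ over $y,z$ and $p\ge0$, subject to

$$y+p(S)\ge F(S)\quad(S\subseteq A),\qquad z\ge p(T)\quad(T\in\mathcal I).$$

A demand query and a linear optimization separate these constraints. The ellipsoid method therefore finds an optimal distribution with polynomial support. Applied to (4), it also finds a least-weight decomposition of each set in the support (Grötschel et al. 1988).

Let $T$ be the best feasible team in these decompositions. By (2),

$$\max_{H\in\mathcal I}F(H)\le\mathbb EF(S)\le F(T)\,\mathbb E\gamma(S)\le\kappa F(T).$$

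**The lower bound.** Take a distribution attaining $\kappa$, with marginals $x$. For each set $S$, let $z^S$ attain (4) and vanish outside $S$. Fewer than $b$ entries of $z^S$ exceed $1/b$, since any $b$ agents form a feasible team. These entries therefore sum to at most 1. Set them to zero, so that $\mathbb E\,z^S(A)\ge\kappa-1$.

Draw independent samples $S_1,\dots,S_n$, and put $v_i=z^{S_i}_i$. The set $R=\{i:i\in S_i\}$ is distributed as $R(x)$. Let $\bar v_i=\mathbb E[v_i\mid i\in R]$, with $\bar v_i=0$ if $x_i=0$. Conditioning on $R$ and applying Jensen's inequality gives

$$\mathbb E\max_{H\in\mathcal I}v(H)\ge\mathbb E\max_{H\in\mathcal I,\ H\subseteq R}\bar v(H)\ge\frac{\bar v\cdot x}\beta\ge\frac{\kappa-1}\beta.\tag{7}$$

Let $M$ attain $D_m$. For $\tau=(u_\tau,p)\in M$, put $X_\tau=\sum_i(v_i-p_i)^+$. All sets $Q$ satisfy $z^S(Q)\le\gamma(Q)\le u_\tau+p(Q)$. Hence $\sum_i(z_i^S-p_i)^+\le u_\tau$ for every $S$, and $\mathbb EX_\tau\le u_\tau$.

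Let $Y=\max_{\tau\in M}(X_\tau-2u_\tau)^+$. By (6), we have $\mathbb Ee^{bY}\le m+1$, and so $\mathbb EY\le\ln(m+1)/b$. For every nonempty $Q$ and every $\tau\in M$,

$$v(Q)\le p(Q)+2u_\tau+Y\le(2+Y)\tau(Q),$$

where the last inequality uses $\tau(Q)\ge1$. By (5), it follows that $\max_{H\in\mathcal I}v(H)\le(2+Y)D_m$. Taking expectations and comparing with (7) completes the proof. □

Consider any matroid, matching or two-matroid intersection constraint. By Theorems 3(i) and 4, the ratio $\kappa+5$ is within a factor $O(\log n)$ of the ratio of every polynomial-query algorithm for XOS rewards, including algorithms tailored to that constraint. The factor is $O(1)$ if all teams of size at most $\log n$ are feasible.

**Example 1** Let the agents be the edges of the complete graph on $t\ge4$ vertices, and let the feasible teams be the forests. An edge set $Q$ has rank at least $\sqrt{|Q|}$. The description of $P$ by rank inequalities (Edmonds 1970) then gives $\gamma(S)\le\sqrt{|S|}$, and so $\kappa\le\sqrt t$ by Jensen's inequality.

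A random clique on $\lfloor\sqrt t\rfloor$ vertices has $\gamma\ge\lfloor\sqrt t\rfloor/2$. Its marginals are at most $2/t$, which are those of a uniform spanning tree. Hence $\kappa=\Theta(n^{1/4})$.

**Example 2** For general constraints, $\kappa$ cannot replace $D_m$. Let the agents be the points of $\mathbb F_t^2$ for a prime $t$, and let the feasible teams be the subsets of nonvertical lines. A random vertical line shows that $\kappa\ge\sqrt n$. Yet the $n$ tariffs $1+|S\setminus L|$, one for each nonvertical line $L$, give $D_n=1$.

**Table 1** Ratios with polynomially many queries. For comparison, Gong et al. (2025) obtain $1/0.0197\approx50.8$ for XOS rewards under a cardinality constraint, with demand restricted to feasible teams.

| Constraint | Reward | Upper bound | Lower bound |
|---|---|---|---|
| Any, with demand restricted to feasible teams | XOS | $6$ | – |
| At most $k$ agents | XOS | $7$ | – |
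| At most $k$ agents, $k=\omega(\log n)$ | Subadditive | $2+8\sqrt k$ | $\Omega(\sqrt k)$ |
| $d$ disjoint quotas, worst case | XOS | $d+6$ | $d+1-\varepsilon$ |
| Forests of a complete graph | XOS | $O(n^{1/4})$ | $\Omega(n^{1/4}/\log n)$ |
| Any, worst case | XOS | $2\sqrt n+5$ | $\Omega(\sqrt{n/\log n})$ |

## 7 Conclusion

For XOS rewards, the best ratio that value and demand queries can guarantee under a downward-closed constraint is governed by how cheaply a small menu of tariffs covers the feasible teams. Incentives add at most 5 to this ratio. The constant ratio for a cardinality constraint extends exactly to those constraints that are within a constant factor of a union of polynomially many knapsacks.

Three questions remain. Our characterization for subadditive rewards concerns deterministic algorithms, and we do not know whether randomization can beat $\bar D_m$ by more than a constant factor. For matroids, it would be useful to remove the logarithmic gap between the polynomial-time algorithm and the query bound. Finally, our algorithms apply to submodular rewards but our lower bounds do not, so that class needs a different characterization.
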